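\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\tq}{\widetilde{q}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dep}{dep}

\begin{document}

\title{Shannon Capacity and a Sharp Recovery Threshold for One-Bit Compressed Sensing on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a signal can be recovered when its Gaussian or partial circulant measurements are quantized by one-bit distributed noise shaping and then sent, uncoded, through a noisy channel.
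For every prior and every memoryless channel, we show that the number of recoverable binary digits is given by the location of the near-maxima of an explicit random process.
On a \(d\)-dimensional manifold, with \(m\) bits, \(p\) state variables and a symmetric channel of capacity \(I\), this yields a sharp threshold.
If \(pI>d\), a search through polynomially many centers of a Geometric Multi-Resolution Analysis attains error \(m^{O(1)}2^{-m/p}\), which is the noiseless rate.
If \(pI<d\), every decoder has error at least \(m^{-O(1)}\).
At \(pI=d\) the error exponent is random and follows the arcsine law.
The threshold coincides with Shannon's limit for arbitrary encoders.
Finally, we prove uniform exponential accuracy under any fraction below \(1/4\) of adversarial bit flips, and this fraction is optimal.
\end{abstract}

\section{Introduction}
In compressed sensing \cite{candes,donoho}, a structured signal in \(\R^N\) is acquired through a small number of random linear measurements.
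These have to be converted to bits, and the bits have to be stored or transmitted.
Iwen, Lybrand, Nelson and Saab \cite{ilns} studied the first of these steps for signals on a \(d\)-dimensional manifold described by a Geometric Multi-Resolution Analysis (GMRA) \cite{allard}.
They showed that noise shaping improves on the memoryless quantization used in \cite{ikkm}.
Their decoder compares the observed bits with the quantized measurements of every GMRA center at a fixed level, in a weighted pseudo-metric.
For distributed noise shaping the weights decay geometrically, so one wrong leading bit can outweigh all the fine information in the stream.
This suggests that the improved accuracy requires a reliable channel or a separate error-correcting code.

We show that the quantizer is already an optimal error-correcting code.
Suppose that it has \(p\) state variables and emits \(m\) bits, each of which crosses a symmetric channel of capacity \(I\).
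Without channel noise the best possible error is \(2^{-m/p}\), up to powers of \(m\).
Locating a point of the manifold to this accuracy takes \(dm/p\) bits, so by Shannon's converse no encoder can keep it when \(I<d/p\).
Theorem~\ref{thm:main} shows that distributed noise shaping keeps it whenever \(I>d/p\).
Apart from the choice of \(p\), the quantizer uses no knowledge of the manifold or the channel.
The decoder, Algorithm~\ref{alg:main}, descends the GMRA tree and visits only polynomially many of its exponentially many centers.

Theorem~\ref{thm:exact} describes the optimal error in general.
It applies to an arbitrary prior on the unit ball and to arbitrary, possibly different, channels for the individual bits.
Take the information carried by the first \(pn\) received bits, and subtract the number of bits needed to locate the signal to about \(n\) binary digits.
The attainable number of digits is the value of \(n\) at which this difference is nearly maximal.
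On a manifold the difference is a random walk with drift \(pI-d\), which gives the three regimes of Corollary~\ref{cor:phase}.
For sparse vectors we obtain the Shannon bound with the sharp leading constant (Corollary~\ref{cor:sparse}).
Theorem~\ref{thm:uniform} treats all signals on the manifold simultaneously, with worst-case errors.

\section{Background}
Most work on corrupted one-bit measurements concerns memoryless scalar quantization (MSQ), in which each bit is the sign of one measurement.
Such schemes tolerate bit flips \cite{dirksen,matsumoto}, but their error decays only polynomially in \(m\).
Moreover, signals at distance \(\eta\) on the sphere differ in about an \(\eta\) fraction of their Gaussian signs, so adversarial flips create an error floor.
Posterior sampling for arbitrary priors was analyzed for linear measurements in \cite{jalal}, and recently for noisy MSQ in \cite{ma}.

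Exponential decay requires a quantizer with memory.
Distributed noise shaping was introduced by Chou and G\"unt\"urk \cite{chou}, building on the beta encoders of \cite{daubechies}, and was extended to structured matrices by Huynh and Saab \cite{huynh}.
These results, like those of \cite{ilns}, assume that the decoder receives the bits intact.
The adaptive scheme of Baraniuk et al.~\cite{baraniuk} has exponential accuracy for sparse vectors and allows a small fraction of flips in each batch of measurements.
It does so by running a sparse recovery algorithm inside the quantizer.
Linear compensation for erased frame coefficients is studied in \cite{boufounos}.
To our knowledge, no noise shaping scheme for compressed sensing has previously been shown to attain channel capacity.

Several of our tools come from coding theory.
Expanding dynamical systems were proposed as analog codes by Chen and Wornell \cite{chen}.
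The score we use, log-likelihood minus rate, is Fano's metric for tree codes \cite{fano}.
Our search is the \(M\)-algorithm \cite{anderson}, which Balakrishnan et al.~\cite{spinal} showed to approach capacity in polynomial time for tree codes built from hash functions.
Thresholds for a path planted in a random tree also appear in \cite{arias}.
What we add is a proof that an analog quantizer behaves like a random tree code whose tree is the GMRA, together with matching upper and lower bounds on the resulting recovery error.

\section{Problem Formulation and Notation}
We write \([n]=\{1,\dots,n\}\), \(B(x,t)\) for a closed Euclidean ball, and \(B_2^N=B(0,1)\subset\R^N\).
Hamming distance is denoted by \(d_H\) and binary entropy by \(h_2\).
Throughout, \(m=p\lambda\) with integers \(p\ge1\) and \(\lambda\ge3\).
Unless stated otherwise, \(C\) is a constant that may change from line to line and may depend on \(d,\Lambda,p\) and the noise model, but not on \(m\) or \(N\).
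We assume that \(m\) exceeds a constant of the same kind.

\begin{defn}\label{def:regular}
Let \(d,\Lambda\ge1\).
A compact set \(K\subset B_2^N\) is \emph{\((d,\Lambda)\)-regular} if it carries a probability measure \(\mu\) such that
\begin{align}\label{eq:regular}
\Lambda^{-1}t^d\le\mu(B(x,t))\le\Lambda t^d\qquad(x\in K,\ 0<t\le2).
\end{align}
A \emph{GMRA tree} for \(K\) consists of maximal \(2^{-j}\)-separated sets of centers \(\Cc_j\subset K\), \(j\ge0\), where each center in \(\Cc_{j+1}\) is the child of a nearest center in \(\Cc_j\).
\end{defn}

Every smooth compact \(d\)-dimensional submanifold is regular, with \(\mu\) its normalized volume.
We will not need the affine projections that usually accompany the centers.
Comparing measures of disjoint balls gives
\begin{align}\label{eq:count}
|\Cc_j\cap B(x,t)|\le\Lambda^2(6t2^j)^d\qquad(x\in K,\ t\ge2^{-j}).
\end{align}
In particular, each center has at most \(C\) children.
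If we start from a center nearest to \(x\in K\) at any level, its ancestor in \(\Cc_j\) lies within \(2^{1-j}\) of \(x\).

\emph{Measurements.}
As in \cite{ilns}, let \(\Phi=AD_\epsilon\), where \(D_\epsilon\) is diagonal with independent random signs.
The matrix \(A\in\R^{m\times N}\) is one of the following:
\begin{enumerate}
\item a standard Gaussian matrix, in which case we set \(\bar p=p\);
\item the first \(m\) rows of the circulant matrix generated by a standard Gaussian vector, in which case we set \(\bar p=p^2\) and assume \(m^3\le N\le2^m\).
\end{enumerate}
The lower bound on \(N\) can be arranged by padding the signal with zeros.
With an independent dither \(\xi\sim\mathcal N(0,I_m)\), the quantizer receives
\[
y(x)=m^{-2}(\Phi x+\xi).
\]

\emph{Quantizer.}
Put \(\beta=2-1/m\) and \(u_s=0\) for \(s\le0\).
For \(s\in[m]\) define
\begin{align}\label{eq:quantizer}
q_s=\sign(\beta u_{s-p}+y_s),\qquad u_s=\beta u_{s-p}+y_s-q_s,
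\end{align}
with \(\sign(0)=1\).
This is the scheme of \cite{chou} with its \(p\) blocks interleaved.
We write \(q(x)\) for the output on input \(y(x)\), and call the indices \((n-1)p+1,\dots,np\) the \(n\)th \emph{round}.
For \(n\in[\lambda]\) define \(V_n\colon\R^m\to\R^p\) by
\[
(V_nv)_k=\sum_{i=1}^n\beta^{-i}v_{(i-1)p+k}.
\]
If \(\|y\|_\infty\le1/m\), then \(\|u\|_\infty\le1\) by induction, and telescoping gives
\begin{align}\label{eq:stable}
\|V_n(y-q)\|_\infty\le\beta^{-n}\le2^{1-n}.
\end{align}

\emph{Channels.}
Given \(q=q(x)\), the decoder receives independent symbols \(\tq_s\) with laws \(W_s(\cdot\mid q_s)\).
Let \(\overline W_s\) be the average of \(W_s(\cdot\mid1)\) and \(W_s(\cdot\mid-1)\).
Let \(f_s(\cdot,\pm1)\) be their densities with respect to \(\overline W_s\), chosen so that
\begin{align}\label{eq:sumtwo}
f_s\ge0,\qquad f_s(\cdot,1)+f_s(\cdot,-1)=2.
\end{align}
The likelihood of a candidate \(z\) after \(n\) rounds is
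\[
L_n(z)=\prod_{s\le pn}f_s\big(\tq_s,q_s(z)\big),\qquad L_0(z)=1.
\]
A channel is \emph{symmetric} if an involution of its output space exchanges its two laws.
Random flips, random erasures and additive Gaussian noise are examples.
If all bits cross the same symmetric channel, then the variables \(\log_2f_s(\tq_s,q_s(x))\) are independent copies of a variable \(\iota\), whatever the input, and \(I=\E\iota\) is the capacity.
We have \(\iota\le1\) and \(\E2^{-\iota}\le1\), so Chernoff's bound applies.
For each \(\alpha>0\) it gives \(\theta,\rho\in(0,1)\), depending only on \(\alpha\) and the channel, such that a sum \(\Sigma_k\) of \(k\) copies of \(\iota\) satisfies
\begin{align}\label{eq:chernoff}
\Prob\big(\Sigma_k\le(I-\alpha)k+t\big)\le2^{\theta t}\rho^k,\qquad
\Prob\big(\Sigma_k\ge(I+\alpha)k-t\big)\le2^{\theta t}\rho^k\qquad(t\in\R).
\end{align}

A \emph{decoder} is any measurable, possibly randomized, function of \((A,\epsilon,\xi,\tq)\).
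\emph{We want the smallest error that a decoder can achieve, and an efficient decoder that achieves it.}
To measure the distance to the true signal \(x\), set
\[
r_0=2,\qquad r_n=m^{-4}2^{-n}\quad(n\in[\lambda]),\qquad B_n=B(x,r_n),
\]
and define the \emph{depth} of \(z\in B_2^N\) by \(\dep(z)=\max\{n\le\lambda: z\in B_n\}\).

\section{Main Results}
We begin with the decoder and its guarantee.
The proofs rest on Lemmas~\ref{lem:ball} and~\ref{lem:mass}, which are proved at the end of the section.

\begin{algorithm}[H]
\caption{Reconstruction on the GMRA tree, with list size \(M\)}\label{alg:main}
\begin{algorithmic}
\State \textbf{Step 1:} Set \(\ell=\lceil4\log_2m\rceil+1\) and \(\Tc_0=\Cc_\ell\).
\State \textbf{Step 2:} For \(n=1,\dots,\lambda\), compute \(L_n(c)\) for every child \(c\) of a center in \(\Tc_{n-1}\). Let \(\Tc_n\subset\Cc_{n+\ell}\) consist of the \(M\) children with the largest values, or of all children if there are fewer.
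\State \textbf{Step 3:} Return a center \(x^\sharp\in\Tc_\lambda\) maximizing \(L_\lambda\).
\end{algorithmic}
\end{algorithm}

For random bit flips, Step 2 simply keeps the centers whose first \(pn\) bits are closest to the received ones in Hamming distance.

\begin{thm}\label{thm:main}
Let \(K\) be \((d,\Lambda)\)-regular, and let every bit cross the same symmetric channel, of capacity \(I>d/p\).
There is a constant \(C\) such that, for every \(x\in K\), Algorithm~\ref{alg:main} with \(M=\lceil m^C\rceil\) satisfies
\[
\|x^\sharp-x\|_2\le m^C2^{-m/p}
\]
with probability at least \(1-C/m\).
The number of centers that it quantizes is polynomial in \(m\).
\end{thm}

\begin{proof}
The last claim follows from \eqref{eq:count}.
Define the random walk
\begin{align}\label{eq:walk}
R_n=\log_2L_n(x)-dn,\qquad0\le n\le\lambda.
\end{align}
By \eqref{eq:chernoff} with \(\alpha=I-d/p\),
\begin{align}\label{eq:drift}
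\Prob(R_n-R_j\le t)\le2^{\theta t}\rho^{n-j}\qquad(j\le n).
\end{align}
Apply Lemma~\ref{lem:mass} with \(\nu_n\) equal to \(2^{-dn}\) times the counting measure on \(\Cc_{n+\ell}\).
By \eqref{eq:count}, \(\nu_n(B_j)\le m^C2^{-dj}\) for \(0\le j\le n\).
Let \(G\) be the random set in that lemma.
With probability at least \(1-3/m\), for all \(j\le n\),
\begin{align}\label{eq:centers}
\sum_{\substack{c\in\Cc_{n+\ell}\cap G\\ \min\{n,\dep(c)\}=j}}2^{-dn}L_n(c)\le m^C2^{R_j},
\qquad
\sum_{c\in\Cc_{n+\ell}\setminus G}2^{-dn}L_n(c)\le m^{-4}.
\end{align}

Let \(c_\lambda\in\Cc_{\lambda+\ell}\) be nearest to \(x\), and let \(c_n\in\Cc_{n+\ell}\) be its ancestors.
Then \(\|c_n-x\|_2\le2^{1-n-\ell}\le r_n\).
Except with probability \((\lambda+1)8^{-m}\), all the \(c_n\) belong to \(G\).
Part (a) of the lemma then gives \(L_n(c_n)=L_n(x)\).

By \eqref{eq:drift} and a union bound, with probability at least \(1-1/m\) we have \(R_j-R_n\le C\log_2m\) for all \(j\le n\).
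Since \(R_0=0\), it follows from \eqref{eq:centers} that
\[
\big|\{c\in\Cc_{n+\ell}:L_n(c)\ge L_n(c_n)\}\big|
\le2^{-R_n}\Big(m^C\sum_{j\le n}2^{R_j}+m^{-4}\Big)\le M,
\]
provided that the exponent in \(M\) is large enough.
By induction \(c_n\in\Tc_n\) for all \(n\), however ties are broken.

Consequently \(2^{-d\lambda}L_\lambda(x^\sharp)\ge2^{R_\lambda}\).
Except with probability \(\rho^\lambda\) we have \(R_\lambda>0\).
In that case \eqref{eq:centers} forces \(x^\sharp\in G\) and \(R_\lambda-R_j\le C\log_2m\), where \(j=\dep(x^\sharp)\).
By \eqref{eq:drift}, the probability that this inequality holds for some \(j\le\lambda-C'\log_2m\) is at most \(1/m\) when \(C'\) is large.
Hence \(\|x^\sharp-x\|_2\le r_j\le2m^{C'}2^{-\lambda}\).
\end{proof}

\begin{remark}\label{rem:shannon}
No encoder improves the threshold \(I>d/p\).
We recall the argument, which is a standard form of Shannon's converse \cite{shannon,kostina}.
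Let \(x\) have any law \(\mu\), and encode it arbitrarily into \(m\) bits, conditioning on any shared randomness.
The density of \((x,\tq)\) with respect to \(\mu\otimes\overline W^{\otimes m}\) is distributed as \(2^{\Sigma_m}\).
By Chebyshev's inequality it is at most \(2^{mI+m^{2/3}}\) with probability \(1-o(1)\).
For a decoder \(\hat x\), consider the event
\[
\|\hat x-x\|_2\le\delta\quad\text{and}\quad\mu(B(x,2\delta))\le2^{-mI-2m^{2/3}}.
\]
For fixed \(\tq\), its section lies in the ball of radius \(2\delta\) around any of its points.
It therefore has product measure at most \(2^{-mI-2m^{2/3}}\), and probability \(o(1)\).
On a regular set, every scheme thus has error at least \(2^{-(I/d+o(1))m}\) with probability \(1-o(1)\).

For \(I>0\), Theorem~\ref{thm:main} with \(p=\lfloor d/I\rfloor+1\) gives an exponent of at least \(I/(d+1)\).
The rounding loss disappears if each bit is transmitted independently with probability \(a\), at positions known to the decoder.
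The composite channel is symmetric with capacity \(aI\), and the exponent per transmitted bit is \(1/(ap)\).
This tends to the optimum \(I/d\) as \(a\) decreases to \(d/(pI)\).
\end{remark}

We next drop all assumptions on the signal model and on the channels \(W_s\).

\begin{thm}\label{thm:exact}
Let \(\mu\) be any Borel probability measure on \(B_2^N\), let \(x\sim\mu\) be independent of \((A,\epsilon,\xi)\), and let \(W_1,\dots,W_m\) be arbitrary.
Assume only that \(m\) exceeds an absolute constant.
For \(0\le n\le\lambda\) put
\[
S_n=\log_2L_n(x)+\log_2\mu(B_n),\qquad
J=\Big\{n:S_n\ge\max_jS_j-20\,\bar p\log_2m\Big\},
\]
and let \(j_-=\min J\) and \(j_+=\max J\).
Let \(\pi\) be the posterior law of \(x\) given \((A,\epsilon,\xi,\tq)\).
Then, with probability at least \(1-5/m\),
\begin{align}\label{eq:posterior}
\pi\{z:\dep(z)\notin J\}\le1/m.
\end{align}
In particular:
\begin{enumerate}
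\item[(i)] a sample \(x^\sharp\) from \(\pi\) satisfies \(\|x^\sharp-x\|_2\le r_{j_-}\) with probability at least \(1-6/m\);
\item[(ii)] every decoder \(\hat x\) satisfies \(\Prob\big(j_+<\lambda\text{ and }\|\hat x-x\|_2\le\tfrac12r_{j_++1}\big)\le6/m\).
\end{enumerate}
\end{thm}

\begin{proof}
Let \(Z_n=\int L_n\,d\mu\), so that \(d\pi=L_\lambda\,d\mu/Z_\lambda\).
Let \(S^*=\max_nS_n\), and note that \(S^*\ge S_0=0\).

We first bound \(Z_\lambda\) from below.
Given \((A,\epsilon,\xi)\), the received word has density \(Z_\lambda\) with respect to \(\overline W=\bigotimes_s\overline W_s\).
Since \(\int Z_n\,d\overline W=1\),
\[
\Prob\big(Z_\lambda<m^{-2}Z_n\mid A,\epsilon,\xi\big)
=\int_{\{Z_\lambda<m^{-2}Z_n\}}Z_\lambda\,d\overline W\le m^{-2}.
\]
Thus \(Z_\lambda\ge m^{-2}\max_nZ_n\) with probability at least \(1-1/m\).

Now apply Lemma~\ref{lem:mass}, conditionally on \(x\), with \(\nu_n=\mu\).
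Each point lies outside \(G\) with probability at most \(8^{-m}\).
By Markov's inequality, \(\mu(B_n\cap G)\ge\frac12\mu(B_n)\) for all \(n\) with probability at least \(1-1/m\).
Part (a) of the lemma then gives
\begin{align}\label{eq:Z}
Z_n\ge\tfrac12L_n(x)\mu(B_n)=\tfrac122^{S_n}\quad\text{for all }n,
\qquad\text{so}\qquad Z_\lambda\ge\frac{2^{S^*}}{2m^2}.
\end{align}
There are at most \(m\) depths outside \(J\).
Parts (b) and (c), with \(n=\lambda\), yield
\[
\pi\{z:\dep(z)\notin J\}
\le\frac{2m^2}{2^{S^*}}\Big(m\cdot m^{15\bar p}\cdot m^{-20\bar p}2^{S^*}+m^{-4}\Big)
\le\frac4{m^2}\le\frac1m.
\]
This proves \eqref{eq:posterior}, and (i) follows.

For (ii), condition on the data and on \(\hat x\).
Then \(t\mapsto\pi(B(\hat x,t))\) is the distribution function of \(\|\hat x-x\|_2\).
Its value at \(t=\|\hat x-x\|_2\) is therefore at most \(1/m\) with probability at most \(1/m\).
Since \(B(\hat x,\|\hat x-x\|_2)\subset B(x,2\|\hat x-x\|_2)\), we obtain
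\begin{align}\label{eq:anydecoder}
\Prob\Big(\pi\big(B(x,2\|\hat x-x\|_2)\big)\le1/m\Big)\le1/m.
\end{align}
If \eqref{eq:posterior} holds and \(j_+<\lambda\), then \(\pi(B_{j_++1})\le1/m\), and (ii) follows.
\end{proof}

\begin{cor}\label{cor:phase}
Let \(K\) be \((d,\Lambda)\)-regular, let \(x\sim\mu\), and let every bit cross the same symmetric channel of capacity \(I\).
\begin{enumerate}
\item[(a)] Every decoder has error at least \(m^{-C}2^{-m/p}\) with probability at least \(1-C/m\), even if the channel is noiseless.
\item[(b)] If \(pI<d\), every decoder has error at least \(m^{-C}\) with probability at least \(1-C/m\).
\item[(c)] If \(pI=d\) and \(\iota\) is not constant, then for \(0<t<1\),
\[
\lim_{m\to\infty}\ \sup_{\hat x}\ \Prob\big(\|\hat x-x\|_2\le2^{-tm/p}\big)=\frac2\pi\arccos\sqrt t,
\]
where \(d,\Lambda,p\) and the channel are fixed and the supremum is over all decoders.
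\end{enumerate}
\end{cor}

\begin{proof}
For (a), work on the event constructed in the preceding proof.
For \(t\le r_\lambda\), parts (a) and (b) of Lemma~\ref{lem:mass} give
\[
\int_{B(x,t)}L_\lambda\,d\mu\le L_\lambda(x)\mu(B(x,t))+m^{-4}.
\]
By \eqref{eq:regular} and the two bounds in \eqref{eq:Z}, the posterior mass of \(B(x,t)\) is at most \(2\Lambda^2(t/r_\lambda)^d+2m^{-2}\).
This is at most \(1/m\) for \(t=r_\lambda/m^2\), and \eqref{eq:anydecoder} applies.

For the other parts, \eqref{eq:regular} gives \(|S_n-R_n|\le C\log_2m\), with \(R_n\) as in \eqref{eq:walk}.
Hence
\[
J\subset J':=\Big\{n:R_n\ge\max_jR_j-C\log_2m\Big\}.
\]
If \(pI<d\), every \(n\in J'\) has \(R_n\ge-C\log_2m\).
The second bound in \eqref{eq:chernoff}, with \(\alpha=d/p-I\), shows that \(j_+\le C'\log_2m<\lambda\) with probability at least \(1-1/m\).
Theorem~\ref{thm:exact}(ii) gives (b).

In case (c) the steps of \(R\) have mean zero and finite positive variance.
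By Donsker's theorem, \(R\) converges after diffusive rescaling to Brownian motion on \([0,1]\).
Brownian motion almost surely attains its maximum at a unique time \(\tau\), and \(\Prob(\tau\le t)=\frac2\pi\arcsin\sqrt t\); see \cite{morters}.
As \(\log m=o(\sqrt\lambda)\), both \(\min J'/\lambda\) and \(\max J'/\lambda\) converge in law to \(\tau\).
So do \(j_-/\lambda\) and \(j_+/\lambda\), which lie between them.
Theorem~\ref{thm:exact}(i) bounds the lower limit in (c) from below by \(\Prob(\tau>t)\), and Theorem~\ref{thm:exact}(ii) bounds the upper limit from above by \(\Prob(\tau\ge t)\).
\end{proof}

The constants in Theorem~\ref{thm:exact} are explicit, so it also applies when the dimension of the model grows with \(m\).

\begin{cor}\label{cor:sparse}
Let \(x\in\R^N\) have a uniformly random support of size \(k\) and be uniform on the unit ball of that support.
Let \(A\) be Gaussian, and let every bit cross the same symmetric channel of capacity \(I\).
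Suppose that, for some \(\alpha>0\),
\[
(I-\alpha)m\ge\log_2\binom Nk+k\lambda.
\]
Then posterior sampling has error at most \(m^C2^{-\lambda}\) with probability at least \(1-C/m\), where \(C\) depends only on \(\alpha\) and the channel.
\end{cor}

\begin{proof}
The hypothesis gives \(k\le(I-\alpha)p\le p\).
Each nonzero coordinate of \(x\) has density \(O(\sqrt k)\).
Hence, with probability at least \(1-1/m\), these coordinates all exceed \(m^{-4}\) in modulus and \(\|x\|_2\le1-m^{-4}\).
On this event \(\mu(B_n)=\binom Nk^{-1}r_n^k\) for \(n\ge1\), so for all \(0\le n\le\lambda\),
\[
\log_2\frac{\mu(B_n)}{\mu(B_\lambda)}\le(I-\alpha)p(\lambda-n)+4p\log_2m.
\]
If \(n\in J\), then \(S_\lambda-S_n\le20p\log_2m\).
By \eqref{eq:chernoff} this has probability at most \((m^{24}\rho^{\lambda-n})^p\).
Thus \(j_-\ge\lambda-C\log_2m\) with probability at least \(1-2/m\), and Theorem~\ref{thm:exact}(i) applies.
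\end{proof}

When \(\lambda/\log m\to\infty\), Remark~\ref{rem:shannon} and the same formula for the measure of small balls show that every encoder achieving this accuracy needs \(Im\ge(1-o(1))(\log_2\binom Nk+k\lambda)\).

We now allow the signal and the errors to be chosen with full knowledge of \(\Phi\) and \(\xi\).
Call a center \(c\in\Cc_\lambda\) and a word \(b\in\{\pm1\}^m\) \emph{compatible} if \(\|V_\lambda(y(c)-b)\|_\infty\le2^{2-\lambda}\).

\begin{thm}\label{thm:uniform}
Let \(K\) be \((d,\Lambda)\)-regular, let \(0\le\eta<1/4\), and suppose that \(\gamma:=1-h_2(2\eta)-2d/p>0\).
With probability at least \(1-C/m\), the following holds for all \(x\in K\) and all \(\tq\in\{\pm1\}^m\) with \(d_H(\tq,q(x))\le\eta m\).
Some center is compatible with a word within Hamming distance \(\eta m\) of \(\tq\), and every such center \(x^\sharp\) satisfies
\[
\|x^\sharp-x\|_2\le m^C2^{-\gamma m/p}.
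\]
\end{thm}

\begin{proof}
Let \(c(x)\in\Cc_\lambda\) be nearest to \(x\).
By \eqref{eq:count} and Dudley's inequality \cite{vershynin}, the Gaussian widths of \(K\) and of \((K-K)\cap B(0,2^{-\lambda})\) are at most \(C\) and \(C\sqrt\lambda\,2^{-\lambda}\), respectively.
Each row of \(\Phi\) is a standard Gaussian vector.
Gaussian concentration and a union bound over the rows show that, with probability at least \(1-1/m\),
\[
\|y(x)\|_\infty\le1/m,\qquad\|y(x)-y(c(x))\|_\infty\le2^{-\lambda}/m\qquad\text{for all }x\in K.
\]
By \eqref{eq:stable}, \(c(x)\) is then compatible with \(q(x)\), which proves the first claim.

There are at most \(C4^{d\lambda}\le C2^m\) pairs of centers in \(\Cc_\lambda\).
With probability at least \(1-1/m\), the signs \(\epsilon\) are flat for all their differences, in the sense of Lemma~\ref{lem:ball}.
Fix centers \(c,c'\) with \(\|c-c'\|_2\ge\delta\), and fix words \(b,b'\).
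Given \((A,\epsilon)\), the coordinates of \(V_\lambda y(c)\) are independent Gaussians with standard deviation at least \(m^{-2}/2\).
So \(c\) and \(b\) are compatible with probability at most \(m^C2^{-m}\).
Given flat signs and \(y(c)\), Lemma~\ref{lem:ball} bounds the probability that \(c'\) and \(b'\) are compatible by \(m^C2^{-m}\delta^{-p}\).

At most \(2^{(1+h_2(2\eta))m}\) pairs of words satisfy \(d_H(b,b')\le2\eta m\).
A union bound over these and over the pairs of centers gives a total probability of at most \(m^C2^{-\gamma m}\delta^{-p}\).
This is at most \(1/m\) for \(\delta=m^{C'}2^{-\gamma\lambda}\).
The word compatible with \(x^\sharp\) is within \(2\eta m\) of \(q(x)\), so outside these events \(\|x^\sharp-c(x)\|_2<\delta\).
Since \(\|c(x)-x\|_2\le2^{-\lambda}\), the result follows.
\end{proof}

\begin{remark}
For every \(\eta<1/4\), the choice \(p=\lceil4d/(1-h_2(2\eta))\rceil\) gives error \(m^C2^{-c(\eta)m/d}\) with \(c(\eta)>0\).
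The fraction \(1/4\) is optimal for all encoders.
By Plotkin's bound \cite{plotkin}, a binary code of relative distance at least \(1/2+\alpha\) has at most \(1+1/(2\alpha)\) words.
So if \(\eta>1/4\), any sufficiently large fixed finite subset of \(K\) contains two points whose codewords can be corrupted into the same word.
The worst-case error then does not tend to zero.
\end{remark}

It remains to prove the two lemmas, in which \(m\) need only exceed an absolute constant.
In the circulant case, call the signs \(\epsilon\) \emph{flat} for \(w\in\R^N\) if
\[
\Big|\sum_{l=1}^N\epsilon_lw_l\zeta^l\Big|\le m\|w\|_2\qquad\text{whenever }\zeta^N=1.
\]
In the Gaussian case all signs are called flat.

\begin{lem}\label{lem:ball}
Let \(x\ne z\) lie in \(B_2^N\).
The signs fail to be flat for \(z-x\) with probability at most \(2^{m+2}e^{-m^2/4}\).
If they are flat, then for all \(n\in[\lambda]\) and \(v\in\R^p\),
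\[
\Prob\big(\|V_ny(z)-v\|_\infty\le2^{2-n}\mid\epsilon,y(x)\big)\le m^{7\bar p}\big(2^n\|z-x\|_2\big)^{-p}.
\]
\end{lem}

\begin{proof}
The first claim follows from Hoeffding's inequality for the real and imaginary parts, since \(N\le2^m\).

Condition on \(\epsilon\).
In both ensembles \(\Phi w=T_wg\), where \(g\) is the standard Gaussian vector defining \(A\), the matrix \(T_w\) is linear in \(w\), and each row of \(T_w\) has norm \(\|w\|_2\).
Given \(T_xg+\xi\), the vector \(g\) is Gaussian with covariance
\[
(\mathrm{Id}+T_x^{\top}T_x)^{-1}\succeq(m+1)^{-1}\mathrm{Id}.
\]
Put \(w=z-x\).
We claim that
\begin{align}\label{eq:kappa}
\|T_w^\top V_n^\top a\|_2\ge\kappa\|w\|_2\quad\text{for all unit }a\in\R^p,\qquad\text{where }\kappa^{-p}\le m^{4\bar p}.
\end{align}
Assume this for the moment.
Then \(V_ny(z)=V_ny(x)+m^{-2}V_nT_wg\) is conditionally Gaussian with covariance at least \(m^{-4}(m+1)^{-1}\kappa^2\|w\|_2^2\,\mathrm{Id}\).
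Bounding its density, a cube of side \(2^{3-n}\) has probability at most \((m^32^{-n}/(\kappa\|w\|_2))^p\), as required.

In the Gaussian case \(\|T_w^\top V_n^\top a\|_2=\|w\|_2\|V_n^\top a\|_2\), so \eqref{eq:kappa} holds with \(\kappa=1/2\).

In the circulant case, let \(P(\zeta)=\sum_{k=1}^pa_k\zeta^{k-1}\).
Parseval's identity gives
\[
\frac{\|T_w^\top V_n^\top a\|_2^2}{\|w\|_2^2}
=\sum_{\zeta^N=1}\Big|\sum_{i=1}^n\beta^{-i}\zeta^{(i-1)p}\Big|^2|P(\zeta)|^2\sigma(\zeta),
\qquad
\sigma(\zeta)=\frac{|\sum_l\epsilon_lw_l\zeta^l|^2}{N\|w\|_2^2}.
\]
Here \(\sigma\) is a probability distribution, and \(\sigma\le m^2/N\) by flatness.
The geometric sum has modulus at least \((\beta-1)/(\beta(\beta+1))\ge1/12\).

Write \(P(\zeta)=a_*\prod_i(\zeta-\omega_i)\), with at most \(p-1\) roots.
A disc of radius \(m^{-3}\) contains at most \(N/(2m^3)+1\) of the points \(\zeta\).
Since \(N\ge m^3\), the points within \(m^{-3}\) of a root have total \(\sigma\)-mass at most \(3p/(2m)\le1/2\).
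At every other point, \(1+|\omega_i|\le2+|\zeta-\omega_i|\le3m^3|\zeta-\omega_i|\).
Also \(|a_*|\prod_i(1+|\omega_i|)\ge\|a\|_1\ge1\).
Hence \(|P(\zeta)|\ge(3m^3)^{1-p}\) at these points, and \eqref{eq:kappa} holds with \(\kappa=m^{-4p}\).
\end{proof}

The next lemma expresses the tree code property.
A candidate of depth \(j\) shares its first \(j\) rounds with \(x\).
After that, no continuation is much more likely than it would be for fair coin flips.

\begin{lem}\label{lem:mass}
Fix \(x\in B_2^N\), and let \(\nu_0,\dots,\nu_\lambda\) be deterministic measures on \(B_2^N\), each of mass at most \(2^m\).
There is a random set \(G\subset B_2^N\), with \(\Prob(z\notin G)\le8^{-m}\) for every \(z\in B_2^N\), such that the following hold with probability at least \(1-3/m\):
\begin{enumerate}
\item[(a)] \(L_j(z)=L_j(x)\) for all \(0\le j\le\lambda\) and all \(z\in G\cap B_j\);
\item[(b)] \(\sum_n\int_{G^c}L_n\,d\nu_n\le m^{-4}\);
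\item[(c)] for all \(0\le j\le n\le\lambda\),
\[
\int_{\{z\in G:\ \min\{n,\dep(z)\}=j\}}L_n\,d\nu_n\le m^{15\bar p}L_j(x)\,\nu_n(B_j).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let \(G\) consist of those \(z\) for which the signs are flat for \(z-x\) and
\[
\|y(z)\|_\infty\le1/m,\qquad\|y(z)-y(x)\|_\infty\le\|z-x\|_2/m.
\]
Gaussian tails and Lemma~\ref{lem:ball} give \(\Prob(z\notin G)\le(4m+2^{m+2})e^{-m^2/4}\le8^{-m}\).
Since \(L_n\le2^m\), the sum in (b) has expectation at most \((\lambda+1)2^{-m}\).
So (b) fails with probability at most \(1/m\).

Let \(\Mc\) be the event that \(|\beta u_{s-p}+y_s|>m^{-4}\) for all \(s\) when \eqref{eq:quantizer} is run on \(y(x)\).
Given \(\Phi\) and the dither entries other than \(\xi_s\), the variable \(\beta u_{s-p}+y_s\) is Gaussian with standard deviation \(m^{-2}\).
Therefore \(\Prob(\Mc^c)\le m\cdot m^{-2}=1/m\).

Suppose that \(\Mc\) holds and \(z\in G\cap B_j\) with \(j\ge1\).
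If \(q(z)\) and \(q(x)\) agree before round \(i\le j\), then the arguments of the sign function in round \(i\) differ by at most
\begin{align}\label{eq:margin}
(1+\beta+\dots+\beta^{i-1})\|y(z)-y(x)\|_\infty\le2^ir_j/m<m^{-4}.
\end{align}
So the two words also agree in round \(i\).
By induction they agree in the first \(j\) rounds, which proves (a).

For (c), let \(\Fc\) be generated by \((\epsilon,y(x),\tq)\).
The word \(\tq\) is obtained from \(y(x)\) using independent channel noise, so Lemma~\ref{lem:ball} remains valid conditionally on \(\Fc\).
Fix \(z\) with \(\min\{n,\dep(z)\}=j\).
We claim that
\begin{align}\label{eq:moment}
\E\big[\mathbf 1_{\Mc}\mathbf 1_{\{z\in G\}}L_n(z)\mid\Fc\big]\le m^{12\bar p}L_j(x).
\end{align}
If \(j=n\), this follows from (a).
If \(j<n\), then \(\|z-x\|_2>r_{j+1}=m^{-4}2^{-j-1}\).
Fix \(b\in\{\pm1\}^{pn}\).
If \(z\in G\) and \(q(z)\) begins with \(b\), then \eqref{eq:stable} places \(V_ny(z)\) within \(2^{1-n}\), in each coordinate, of a vector determined by \(b\).
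By Lemma~\ref{lem:ball}, this has conditional probability at most
\[
m^{7\bar p}(2m^4)^p\,2^{-p(n-j)}\le m^{12\bar p}2^{-p(n-j)}.
\]
On \(\Mc\), only words \(b\) that agree with \(q(x)\) in the first \(j\) rounds can occur.
By \eqref{eq:sumtwo}, the likelihoods \(\prod_{s\le pn}f_s(\tq_s,b_s)\) of these words sum to exactly \(2^{p(n-j)}L_j(x)\).
This proves \eqref{eq:moment}.

Integrate \eqref{eq:moment} against \(\nu_n\) over \(\{z:\min\{n,\dep(z)\}=j\}\subset B_j\), and apply Markov's inequality conditionally on \(\Fc\).
For each pair \((j,n)\), the probability that \(\Mc\) holds and (c) fails is at most \(m^{-3}\).
There are at most \(m^2\) pairs, which completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} is stable under analog noise.
By the computation in \eqref{eq:margin}, on \(\Mc\) an arbitrary perturbation of \(y(x)\) with sup norm at most \(r_n\) leaves the first \(n\) rounds unchanged.
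If Algorithm~\ref{alg:main} is stopped after round \(n\), its proof applies with \(n\) in place of \(\lambda\).
For perturbations of known size \(\delta\), the error is therefore at most \(m^C(\delta+2^{-m/p})\).
\end{remark}

\begin{remark}
Our setting differs from that of \cite{ilns} in several ways.
We use a dither, we take \(\beta\) close to \(2\), and the circulant generator is Gaussian.
We make no claim for bounded orthonormal ensembles or for \(\Sigma\Delta\) quantization.
The degree of the polynomial in Theorem~\ref{thm:main} depends on \(d\), \(p\) and the channel, and the decoders in Theorems~\ref{thm:exact} and~\ref{thm:uniform} are not claimed to be efficient.
\end{remark}

\section{Numerical Examples}
We evaluate the thresholds for the parameters used in the experiments of \cite{ilns}, namely \(K=\mathbb S^2\) and \(p=10\).
These values come from the formulas above and describe the limit of large \(m\); they are not simulation results.

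Independent flips with probability \(\eta\le1/2\) give \(I=1-h_2(\eta)\), so the critical value solves \(h_2(\eta)=0.8\) and is \(\eta\approx0.243\).
Below it, Algorithm~\ref{alg:main} has error \(m^{O(1)}2^{-m/10}\), just as with uncorrupted bits.
Above it, no decoder achieves superpolynomial decay.
At the critical value, the best decoder recovers at least half of the \(m/10\) digits with probability tending to \(1/2\).
For adversarial flips, Theorem~\ref{thm:uniform} gives exponential decay up to \(\eta\approx0.073\), and larger \(p\) moves this value toward \(1/4\).

Finally, suppose that the first \(am\) bits, which are the most significant ones, are erased, and that the rest arrive intact.
Then \(S_n=10\max\{n-a\lambda,0\}-2n+O(\log m)\).
By Theorem~\ref{thm:exact}, the remaining bits determine the signal to accuracy \(m^{O(1)}2^{-m/10}\) if \(a<0.8\), and to no better than \(m^{-O(1)}\) if \(a>0.8\).

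\end{document}
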